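# The evaluation complexity of second-order optimality in unconstrained optimization, to within one evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have an $L$-Lipschitz Hessian, and let its initial value exceed its infimum by at most $\delta_f$. The number of evaluations needed to find a point with gradient norm at most $\epsilon_g$ and Hessian eigenvalues at least $-\epsilon_H$ has so far been known only up to constant factors. We determine it to within one evaluation whenever $\epsilon_H\le\sqrt{L\epsilon_g}$, a range which includes the customary choice $\epsilon_H=\sqrt{L\epsilon_g}$. We first show that cubic regularization, ended by one shifted Newton step, needs at most $\lceil T\rceil$ iterations, where $T=\frac32\delta_f\max[L^{1/2}\epsilon_g^{-3/2},L^2\epsilon_H^{-3}]$. An adaptive version which does not know $L$ needs only logarithmically many more. We then show that, in the stated range, every deterministic or randomized method needs at least $\lceil T\rceil-1$ iterations. Finally, we prove that a trust-region method is optimal in the same sense on a slightly smaller range.

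*Keywords:* Evaluation complexity; worst-case analysis; nonconvex optimization; second-order optimality conditions; optimal constants.

## 1. Introduction

We study the cost of approximately solving

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ may be nonconvex. A method starts at $x_0$ and generates one new point per iteration, at which it may evaluate $f$, the gradient $g$ and the Hessian $H$. Given $\epsilon_g,\epsilon_H>0$, its task is to generate a point $x$ such that

$$\|g(x)\|\le\epsilon_g\quad\text{and}\quad\lambda_{\min}(H(x))\ge-\epsilon_H. \tag{1.2}$$

Here $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $L$ for a Lipschitz constant of $H$ and $\delta_f$ for an upper bound on $f(x_0)-\inf f$.

Cubic regularization goes back to Griewank [14], and Nesterov and Polyak [18] proved that it achieves (1.2) in $O(\delta_f\max[L^{1/2}\epsilon_g^{-3/2},L^2\epsilon_H^{-3}])$ iterations. Cartis, Gould and Toint [5, Theorem 2.9] obtained the bound $\lceil\kappa\max[\epsilon_g^{-3/2},\epsilon_H^{-3}]\rceil$ for their adaptive and inexact ARC algorithm, with $\kappa$ depending on the problem and on the algorithm's parameters. They showed that the exponents are sharp for that algorithm. They also derived an $O(\max[\epsilon_g^{-2}\epsilon_H^{-1},\epsilon_H^{-3}])$ bound for the standard trust-region method, which modified trust-region methods have since improved [8,9,12].

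The order of the Nesterov–Polyak bound is now known to be optimal. Carmon et al. [3] proved this for its first term. Arjevani et al. [1] treated the second term for zero-respecting methods, and Chen et al. [6] obtained an $\Omega(\epsilon_H^{-3})$ bound for randomized ones. Fang et al. [11] recently attained the optimal order in all four parameters without knowledge of $L$.

These upper and lower bounds are separated by constant factors. The estimates of [18] place the factor $81/2$ in front of $\delta_fL^2\epsilon_H^{-3}$, and tuning the regularization weight in them lowers it to $24$. Rubbens et al. [20] improve the first-order estimate by a factor of five, for univariate functions. Alternating gradient and negative-curvature steps gives the bound $\delta_f\max[2L_g\epsilon_g^{-2},\frac32L^2\epsilon_H^{-3}]$ when $g$ is $L_g$-Lipschitz [22, Chapter 3]. Its second constant is small, but its first term has the wrong order and dominates unless $\epsilon_H=O(\epsilon_g^{2/3})$. The exact complexity of smooth convex minimization is known [10], but we know of no such result for (1.2).

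The present paper provides one. Define

$$T\stackrel{\rm def}{=}\frac32\,\delta_f\max\left[\frac{L^{1/2}}{\epsilon_g^{3/2}},\frac{L^2}{\epsilon_H^{3}}\right]. \tag{1.3}$$

We show that $\lceil T\rceil$ iterations suffice for all tolerances and in all dimensions. We also show that, if

$$\epsilon_H\le\sqrt{L\epsilon_g}, \tag{1.4}$$

then no method can guarantee fewer than $\lceil T\rceil-1$ iterations in all dimensions. Equality in (1.4) gives the usual definition of an $\epsilon$-second-order stationary point [15], whose complexity is therefore $\frac32\delta_fL^{1/2}\epsilon^{-3/2}$ to within one iteration. When $L$ is unknown, the leading term $T$ is retained. If (1.4) fails, our upper bounds remain valid, but we do not determine the best constant.

The main new ingredient is a different way of stopping. The classical analysis shows that the minimizer of the cubic model is nearly critical when the model decrease is small. We show that a much weaker bound on that decrease already makes another, explicitly computable, point nearly critical.

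Section 2 presents the algorithms and their upper bounds. Section 3 constructs the examples which give the lower bounds. Section 4 treats a trust-region method and compares the results, and Section 5 concludes.

## 2. Cubic regularization with a final step and its worst-case complexity

For a weight $M>0$, the cubic model at $x$ and its optimal decrease are

$$m_{x,M}(s)=\langle g(x),s\rangle+\tfrac12\langle s,H(x)s\rangle+\tfrac M6\|s\|^3,\qquad p(x,M)=-\min_s m_{x,M}(s). \tag{2.1}$$

The weight $\sigma$ of [5] is $M/2$. Note that $p(x,M)$ is nonincreasing in $M$. We make two assumptions.

**A.1:** The function $f$ is twice continuously differentiable on $\mathbb R^n$, and $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y$, where $L>0$.

**A.2:** For some $\delta_f>0$, we have $f(x)\ge f(x_0)-\delta_f$ for all $x$.

No bound on $\|H\|$ is needed, and the upper bounds use A.1 only along the steps actually tried. Taylor's theorem and A.1 give

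$$f(x+s)\le f(x)+m_{x,L}(s),\qquad \|g(x+s)-g(x)-H(x)s\|\le\tfrac L2\|s\|^2. \tag{2.2}$$

We call a pair $(s,\lambda)$ *admissible at $x$* if

$$\lambda\ge0,\qquad H(x)+\lambda I\succeq0,\qquad (H(x)+\lambda I)s=-g(x), \tag{2.3}$$

and we then write $q=\langle s,(H(x)+\lambda I)s\rangle\ge0$. Observe that $q=0$ implies $g(x)=0$. We begin with the known description of the model's minimizers.

**Lemma 2.1** (See [18] and Theorem 3.1 in [4]). *Let $s$ be a global minimizer of $m_{x,M}$ and let $\lambda=\frac12M\|s\|$. Then $(s,\lambda)$ is admissible at $x$.*

Substituting (2.3) in (2.1), we obtain for this pair that

$$p(x,M)=\frac q2+\frac M{12}\|s\|^3=\frac q2+\frac{2\lambda^3}{3M^2}. \tag{2.4}$$

We next consider the effect of increasing the shift $\lambda$. Shifted Newton steps are a familiar tool (see [19], for instance). What we need is a bound on their length in terms of $q$.

**Lemma 2.2.** *Suppose that A.1 holds, that $(s,\lambda)$ is admissible at $x$, and that $q\le4\mu b^2$ for some $\mu,b>0$. Let $z=-(H(x)+(\lambda+\mu)I)^{-1}g(x)$. Then $\|z\|\le b$ and*

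$$\|g(x+z)\|\le(\lambda+\mu)b+\tfrac12Lb^2,\qquad\lambda_{\min}(H(x+z))\ge-\lambda-Lb. \tag{2.5}$$

**Proof.** Let $A=H(x)+\lambda I$, so that $z=(A+\mu I)^{-1}As$. Every eigenvalue $\alpha\ge0$ of $A$ satisfies $\alpha^2/(\alpha+\mu)^2\le\alpha/(4\mu)$. Expanding $s$ in an orthonormal eigenbasis of $A$ therefore gives $\|z\|^2\le q/(4\mu)\le b^2$. Since $g(x)+H(x)z=-(\lambda+\mu)z$, the first bound in (2.5) follows from (2.2). The second follows from $H(x)\succeq-\lambda I$ and A.1. □

Now define

$$\epsilon(M)=\min\big[\epsilon_H,\sqrt{M\epsilon_g}\big],\qquad D(M)=\frac{2\epsilon(M)^3}{3M^2}=\frac23\min\left[\frac{\epsilon_H^3}{M^2},\frac{\epsilon_g^{3/2}}{M^{1/2}}\right]. \tag{2.6}$$

The function $D$ is a strictly decreasing bijection of $(0,\infty)$, and $T=\delta_f/D(L)$.

Suppose that $p(x,M)\le D(M)$. Write $\epsilon=\epsilon(M)$ and let $(s,\lambda)$ be the pair of Lemma 2.1. By (2.4),

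$$0\le q\le\frac{4(\epsilon^3-\lambda^3)}{3M^2}, \tag{2.7}$$

and so $\lambda\le\epsilon$. We define the *final point* by $y(x,M)=x$ if $\lambda=\epsilon$, and otherwise by

$$y(x,M)=x-\big(H(x)+(\lambda+\mu)I\big)^{-1}g(x),\qquad\mu=\frac{\epsilon^2+\epsilon\lambda+\lambda^2}{3(\epsilon-\lambda)}. \tag{2.8}$$

The following property of this point is the basis of our upper bounds.

**Lemma 2.3.** *Suppose that A.1 holds, that $M\ge L$ and that $p(x,M)\le D(M)$. Then $y(x,M)$ satisfies (1.2).*

**Proof.** If $\lambda=\epsilon$, then $q=0$ by (2.7). Hence $g(x)=0$ and $H(x)\succeq-\epsilon I\succeq-\epsilon_HI$.

Otherwise, let $b=(\epsilon-\lambda)/M$. The right-hand side of (2.7) equals $4\mu b^2$, so Lemma 2.2 applies. For $y=y(x,M)$, it gives

$$\lambda_{\min}(H(y))\ge-\lambda-Mb=-\epsilon\ge-\epsilon_H$$

and

$$M\|g(y)\|\le\lambda(\epsilon-\lambda)+\frac{\epsilon^2+\epsilon\lambda+\lambda^2}{3}+\frac{(\epsilon-\lambda)^2}{2}=\epsilon^2-\frac{(\epsilon-\lambda)^2}{6}\le M\epsilon_g.\qquad\square$$

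This suggests the following method for the case where $L$ is known.

> **Algorithm 2.1: Cubic regularization with a final step**
>
> **Step 0:** The point $x_0$ and the constants $L,\epsilon_g,\epsilon_H$ are given. Set $k=0$.
>
> **Step 1:** If $x_k$ satisfies (1.2), return $x_k$.
>
> **Step 2:** Compute a global minimizer $s_k$ of $m_{x_k,L}$, and let $p_k=p(x_k,L)$.
>
> **Step 3:** If $p_k\le D(L)$, return $x_{k+1}=y(x_k,L)$.
>
> **Step 4:** Set $x_{k+1}=x_k+s_k$, increase $k$ by one and go to Step 1.

**Theorem 2.4.** *Suppose that A.1 and A.2 hold. Then Algorithm 2.1 returns a point $x_N$ satisfying (1.2), with*

$$N\le\lceil T\rceil. \tag{2.9}$$

*If, in addition, $T>1$ and $7\epsilon_H^2\le L\epsilon_g$, then $N\le\lceil T\rceil-1$.*

**Proof.** Write $D=D(L)$ and $K=\lceil T\rceil-1$. By (2.2), every execution of Step 4 lowers $f$ by at least $p_k>D$. By A.2, Step 4 is thus executed fewer than $T$ times, that is, at most $K$ times. At most one further point is generated in Step 3, and it satisfies (1.2) by Lemma 2.3. This proves (2.9).

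For the second claim, it suffices to show that $x_K$ satisfies (1.2) if Step 4 is executed $K\ge1$ times. Let $p_K=p(x_K,L)$, and let $\lambda_k$ be the shift of Lemma 2.1 at $x_k$. From (2.2) and A.2,

$$\sum_{k=0}^Kp_k\le\delta_f\le(K+1)D.$$

Since $p_k>D$ for $k<K$, we have $p_K<D$ and $p_{K-1}\le2D$. As $\epsilon(L)=\epsilon_H$, relation (2.4) gives $\lambda_K<\epsilon_H$ and $\lambda_{K-1}^3\le2\epsilon_H^3$. Hence $H(x_K)\succeq-\epsilon_HI$, while (2.2) and (2.3) give

$$\|g(x_K)\|\le\lambda_{K-1}\|s_{K-1}\|+\frac L2\|s_{K-1}\|^2=\frac{4\lambda_{K-1}^2}{L}\le\frac{2^{8/3}\epsilon_H^2}{L}\le\epsilon_g.\qquad\square$$

Unlike the ARC algorithm of [5], Algorithm 2.1 uses exact Hessians and minimizes the model globally. Both requirements can be relaxed at an explicit price.

To see this, let $\epsilon=\epsilon(L)$, $\xi\in[0,1)$ and $\theta\in(0,1]$. Replace $H(x_k)$ in (2.1), (2.3) and (2.8) by a symmetric matrix $B_k$ with $0\preceq B_k-H(x_k)\preceq\xi\epsilon I$. Suppose that the subproblem solver returns an admissible pair, together with a step whose model decrease is at least $\theta\psi$, where $\psi=q/2+2\lambda^3/(3L^2)$. In Step 3, use $\psi$ in place of $p_k$ and $\epsilon'=(1-\xi)\epsilon$ in place of $\epsilon$.

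The model still bounds the change in $f$ from above, so Step 4 lowers $f$ by more than $\theta(1-\xi)^3D(L)$. The two bounds in (2.5) deteriorate by $\xi\epsilon b$ and $\xi\epsilon$, where $b\le\epsilon'/L$. The final point therefore has $\|g\|\le\epsilon'(\epsilon'+\xi\epsilon)/L\le\epsilon_g$ and $H\succeq-\epsilon I$. Thus at most $\lceil T/(\theta(1-\xi)^3)\rceil$ iterations are needed.

When the curvature tolerance is loose, another final step does slightly better.

**Theorem 2.5.** *Suppose that A.1 and A.2 hold. Let $b=\sqrt{2\epsilon_g/(7L)}$ and suppose that $\epsilon_H\ge3Lb$. Modify Step 3 to return $x_k-(H(x_k)+3LbI)^{-1}g(x_k)$ when $p_k\le\frac{14}3Lb^3$. Then a point satisfying (1.2) is returned after at most*

$$\left\lceil\tfrac{3\sqrt{14}}8\,\delta_fL^{1/2}\epsilon_g^{-3/2}\right\rceil$$

*iterations, where $3\sqrt{14}/8<1.404$.*

**Proof.** The count follows as for (2.9), with $\frac{14}3Lb^3$ in place of $D$. When the new test holds, write $\lambda=tLb$. Then (2.4) gives $0\le q\le\frac43Lb^3(7-t^3)$, and so $t<2$. With $\mu=(3-t)Lb$, we have

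$$4\mu b^2-q\ge\tfrac43Lb^3(t-1)^2(t+2)\ge0.$$

Lemma 2.2 shows that the returned point has $\|g\|\le\frac72Lb^2=\epsilon_g$ and $\lambda_{\min}(H)\ge-(t+1)Lb\ge-\epsilon_H$. □

We now remove the need to know $L$. The usual updates may overestimate $L$ by a fixed factor, which would spoil the leading constant, so we use an update which approaches $L$ from below. The threshold $D(L)$ is also unknown, and each final point tried in vain costs an evaluation. We therefore try one only when the average progress has fallen to about the level of the last failed attempt.

> **Algorithm 2.2: Adaptive cubic regularization with final steps**
>
> **Step 0:** The point $x_0$ and the constants $M_0,\epsilon_g,\epsilon_H>0$ are given. Set $k=0$, $V_0=-1$ and $d=+\infty$.
>
> **Step 1:** If $x_k$ satisfies (1.2), return $x_k$.
>
> **Step 2:** Compute a global minimizer $s_k$ of $m_{x_k,M_k}$, and let
> $$p_k=p(x_k,M_k),\qquad\rho_k=\frac{f(x_k)-f(x_k+s_k)}{p_k},\qquad w_k=\min[1,\max[0,\rho_k]].$$
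>
> **Step 3:** Set $x_{k+1}=x_k+s_k$ if $\rho_k>0$, and $x_{k+1}=x_k$ otherwise. Set
> $$M_{k+1}=\tfrac12(3-w_k)M_k,\qquad V_{k+1}=V_k+w_k,$$
> and increase $k$ by one.
>
> **Step 4:** If $V_k\ge1$ and $f(x_0)-f(x_k)\le V_kd$, make the following *attempt*. Choose $j<k$ with the smallest $p_j$, reset $d=p_j$, and let $\widehat M$ solve $D(\widehat M)=d$. If $p(x_j,\widehat M)\le d$, evaluate $g$ and $H$ at $y(x_j,\widehat M)$, and return this point if it satisfies (1.2).
>
> **Step 5:** Go to Step 1.

The ratio $\rho_k$ is well defined: by (2.3) and (2.4), $p_k=0$ would imply $g(x_k)=0$ and $H(x_k)\succeq0$. The definition of $w_k$ also ensures that

$$f(x_k)-f(x_{k+1})\ge w_kp_k. \tag{2.10}$$

We first bound the total loss due to underestimating $L$.

**Lemma 2.6.** *Suppose that A.1 holds and that $M_0\le L$. Then, for every $k$ reached by Algorithm 2.2,*

$$M_k\le L\quad\text{and}\quad k\le V_k+1+\log_{3/2}(L/M_0). \tag{2.11}$$

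**Proof.** Assume that $M_k\le L$. From (2.2) and (2.4),

$$\rho_k\ge1-\frac{(L-M_k)\|s_k\|^3}{6p_k}\ge3-\frac{2L}{M_k}.$$

If $w_k=1$, then $M_{k+1}=M_k$. Otherwise $w_k\ge\rho_k$, and $M_{k+1}\le\frac12(3-\rho_k)M_k\le L$. The first claim follows by induction.

By convexity, $(3/2)^t\le1+t/2$ for $t\in[0,1]$. Hence $M_{j+1}\ge(3/2)^{1-w_j}M_j$, and so $\sum_{j<k}(1-w_j)\le\log_{3/2}(L/M_0)$. This is the second claim. □

We say that an attempt *fails* if it does not end the algorithm. Failures are rare, as we now show.

**Lemma 2.7.** *Suppose that A.1 and A.2 hold and that $M_0\le L$. Then $d>D(L)$ after every failed attempt, and at most $\log_2\max[1,T]$ attempts fail.*

**Proof.** Write $D=D(L)$. If an attempt sets $d\le D$, then $\widehat M\ge L\ge M_j$. Hence $p(x_j,\widehat M)\le p_j=D(\widehat M)$, and the attempt succeeds by Lemma 2.3. This proves the first claim.

Suppose that the first $J\ge1$ attempts fail. Let $v_i$, $F_i$ and $d_i$ be the values of $V_k$, $f(x_0)-f(x_k)$ and $d$ just after the $i$th attempt, and put $S_i=F_i-v_id_i$. By (2.10), $F_i\ge(v_i+1)d_i$, so that $S_i\ge d_i>D$.

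For $i<J$, let $u=v_{i+1}-v_i\ge0$ and $e=d_i-d_{i+1}\ge0$. Inequality (2.10) and the test in Step 4 give

$$F_i+ud_{i+1}\le F_{i+1}\le v_{i+1}d_i.$$

Comparing the outer terms yields $ue\ge S_i$. The left inequality yields $S_{i+1}\ge S_i+v_ie$. Therefore

$$v_{i+1}S_{i+1}\ge(v_i+u)(S_i+v_ie)\ge4v_i\sqrt{S_iue}\ge4v_iS_i.$$

Since $v_1\ge1$ and $F_J\le\delta_f$, we conclude that

$$4^{J-1}D<v_JS_J\le v_J(\delta_f-v_JD)\le\frac{\delta_f^2}{4D}.$$

Thus $4^J<T^2$, which proves the second claim. □

Combining the last two lemmas gives our adaptive bound.

**Theorem 2.8.** *Suppose that A.1 and A.2 hold and that $M_0\le L$, and let $\overline T=\max[1,T]$. Then Algorithm 2.2 returns a point satisfying (1.2) after evaluations at no more than*

$$\overline T+\log_2\overline T+\log_{3/2}(L/M_0)+3 \tag{2.12}$$

*points other than $x_0$. This count includes all rejected steps and all attempts.*

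**Proof.** We claim that $V_k<\overline T$ whenever Step 1 is entered. This is clear if $V_k<1$. Otherwise, either the test in Step 4 was not met, or an attempt has just failed. In both cases $d$ comes from a failed attempt and $V_kd\le f(x_0)-f(x_k)\le\delta_f$, where we use (2.10) in the second case. Since $d>D(L)$, the claim follows.

By (2.11), Step 2 is thus executed fewer than $\overline T+2+\log_{3/2}(L/M_0)$ times. By Lemma 2.7, there are at most $\log_2\overline T+1$ attempts. Each of these events involves at most one new point. □

The algorithm uses neither $L$ nor $\delta_f$. If $M_0>L$, the theorem applies with $L$ replaced by $M_0$. Any nonzero quotient $\|H(x)-H(x_0)\|/\|x-x_0\|$ provides a value $M_0\le L$.

## 3. Examples of slow convergence for arbitrary methods

We now show that the constant $3/2$ cannot be reduced under (1.4). A *deterministic method* chooses $x_{k+1}$ as an arbitrary function of the values of $f$, $g$ and $H$ at $x_0,\dots,x_k$. It may know $n$, $L$, $\delta_f$ and the tolerances. A *randomized method* makes these choices measurably and may also use a random seed. The point returned counts as an iterate. We take $x_0=0$ without loss of generality, and set

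$$T_H=\frac{3\delta_fL^2}{2\epsilon_H^3},\qquad K=\lceil T_H\rceil-1<T_H. \tag{3.1}$$

We assume that $K\ge1$, since there is otherwise nothing to prove.

The first example is a sum of $K$ double wells. Their axes are chosen in response to the method, following the resisting-oracle technique of Nemirovski and Yudin [17] (see also [3]). The Hessian is a multiple of the identity on the span of the unused axes, and so gives no information about their orientation.

**Theorem 3.1.** *For every $n\ge K$ and every deterministic method, there is a function on $\mathbb R^n$ which satisfies A.1 and A.2, has a Lipschitz continuous gradient, and is such that*

$$\lambda_{\min}(H(x_k))<-\epsilon_H\quad\text{for }k=0,\dots,K-1. \tag{3.2}$$

**Proof.** By (3.1), we may choose $a>\epsilon_H$ with $2Ka^3/(3L^2)\le\delta_f$. Define $\chi$ on $\mathbb R$ by

$$\chi(0)=\chi'(0)=0,\qquad\chi''(t)=\min[L|t|,2a],$$

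and let $\phi(t)=\chi(t)-\frac12at^2$. Then $\phi''$ is $L$-Lipschitz and $|\phi''|\le a$. For $|t|\le2a/L$ we have $\phi(t)=\frac16L|t|^3-\frac12at^2$. The derivative of $\phi$ vanishes at $\pm2a/L$, and $\phi$ is convex beyond these points. Hence $\min\phi=-2a^3/(3L^2)$.

Fix a subspace $E$ of dimension $K$, with orthogonal projector $P$. Given orthonormal vectors $u_1,\dots,u_k\in E$, let

$$f^{[k]}(x)=-\frac a2\|Px\|^2+\sum_{i=1}^k\chi(\langle u_i,x\rangle).$$

For $k=1,\dots,K$ in turn, let $x_k$ be the point chosen by the method when it is given the value, gradient and Hessian of $f^{[j]}$ at $x_j$ for each $j<k$. Then choose a unit vector $u_k\in E$, orthogonal to $u_1,\dots,u_{k-1}$, such that $Px_k\in\operatorname{span}\{u_1,\dots,u_k\}$. Finally, define

$$f(x)=f^{[K]}(x)=\sum_{i=1}^K\phi(\langle u_i,x\rangle).$$

Since $H(x)=\sum_i\phi''(\langle u_i,x\rangle)u_iu_i^T$, assumption A.1 holds and $\|H(x)\|\le a$. Assumption A.2 holds because $f(0)=0$ and $\inf f=-2Ka^3/(3L^2)$.

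For $i>k$ we have $\langle u_i,x_k\rangle=0$, and $\chi$, $\chi'$ and $\chi''$ all vanish at zero. Thus $f$ and $f^{[k]}$ have the same value, gradient and Hessian at $x_k$. By induction, the method applied to $f$ generates the points $x_k$ just constructed. For $k<K$ we have $H(x_k)u_K=-au_K$, which gives (3.2). □

Since $a$ may be taken arbitrarily close to $\epsilon_H$, a bound $\|H\|\le L_g$ with $L_g>\epsilon_H$ would not change this lower bound. If $L_g\le\epsilon_H$, the curvature condition in (1.2) holds everywhere.

For a randomized method, the function must be fixed before the seed is drawn. We borrow from [3,21] the idea of making the function insensitive to small components along randomly oriented directions. To preserve the constant, we apply this idea to nested subspaces and let the threshold grow with $\|x\|$.

Let $\mathbb R^n=E_0\supset E_1\supset\dots\supset E_K=\{0\}$ be subspaces with $\dim E_{K-1}\ge2$. Let $Q_i$ be the orthogonal projector onto $E_i$, and let $P_i=Q_{i-1}-Q_i$. For $0<\tau<K^{-1/2}$, define

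$$R(x)=\sqrt{1+\|x\|^2},\qquad h_i(x)=\|P_ix\|-\tau R(x),$$

$$\Phi^{[k]}(x)=-\frac12\|x\|^2+\frac16\sum_{i=1}^k\max[0,h_i(x)]^3,\qquad\Phi=\Phi^{[K]}. \tag{3.3}$$

The function $\Phi^{[k]}$ depends on the subspaces only through $E_1,\dots,E_k$.

**Lemma 3.2.** *Let $\kappa=\tau\sqrt K$. The function $\Phi$ has the following properties.*

*(i) It is twice continuously differentiable, and its Hessian is $(1+18K\tau)$-Lipschitz.*

*(ii) We have $\Phi(0)=0$ and $\Phi\ge-G_\tau$, where $G_\tau=\dfrac{2K}{3(1-\kappa)^6}+\dfrac{\kappa}{2(1-\kappa)}$.*

*(iii) If $k<K$ and $\|Q_kx\|<\tau R(x)$, then $\Phi=\Phi^{[k]}$ near $x$, and $\lambda_{\min}(\nabla^2\Phi(x))\le-1$.*

**Proof.** (i) Wherever $h_i\ge0$ we have $P_ix\ne0$, so $h_i$ is smooth near such points. Hence $\Phi$ is twice continuously differentiable everywhere, and smooth outside $Z=\bigcup_i\{h_i=0\}$.

Fix $x\notin Z$, a unit vector $v$ and an index $i$ with $h=h_i(x)>0$. Write $r=\|P_ix\|$ and $\alpha_i=\|P_iv\|$, and let primes denote derivatives along $v$. Then $|r'|\le\alpha_i\le1$, $|R'|\le1$, $0<h\le r\le R$, and

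$$r''=\frac{\alpha_i^2-r'^2}{r},\quad r'''=-\frac{3r'r''}{r},\quad R''=\frac{1-R'^2}{R},\quad R'''=-\frac{3R'R''}{R}.$$

In particular, $0\le hr''\le1$, $0\le hR''\le1$ and $h^2|R'''|\le3$. We have

$$(h^3/6)'''=h'^3+3hh'h''+\tfrac12h^2h'''.$$

Replace the derivatives of $h=r-\tau R$ on the right by those of $r$. This changes the three terms by at most $(1+\tau)^3-1\le7\tau$, $3(2\tau+\tau^2)\le9\tau$ and $\frac32\tau$, respectively. With $t=h/r\in(0,1]$, the resulting expression is

$$r'^3+\left(3t-\tfrac32t^2\right)r'(\alpha_i^2-r'^2).$$

Since $0\le3t-\frac32t^2\le\frac32$, its modulus is at most $\frac12(3\alpha_i^2|r'|-|r'|^3)\le\alpha_i^3\le\alpha_i^2$. Summing over $i$ and using $\sum_i\|P_iv\|^2=1$, we obtain

$$|\nabla^3\Phi(x)[v,v,v]|\le1+18K\tau.$$

The norm of a symmetric trilinear form on a Euclidean space is attained at three equal unit vectors [2]. Hence $\|\nabla^3\Phi\|\le1+18K\tau$ outside $Z$.

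The set $Z$ is a finite union of zero sets of nonzero quadratic polynomials. Its complement is therefore dense, and a segment with an endpoint outside $Z$ meets $Z$ in finitely many points. Integration gives the Lipschitz bound on such segments, and continuity of $\nabla^2\Phi$ extends it to all segments.

(ii) Clearly $\Phi(0)=0$. Let $c_i=\max[0,h_i(x)]$. From $\|P_ix\|\le c_i+\tau R(x)$ we get $\|x\|\le\|c\|+\kappa R(x)$. Convexity of the square then gives

$$\|x\|^2\le\frac{\|c\|^2}{1-\kappa}+\kappa(1+\|x\|^2).$$

Solving for $\|x\|^2$ and substituting in (3.3), we find that

$$\Phi(x)\ge\sum_{i=1}^K\left(\frac{c_i^3}{6}-\frac{c_i^2}{2(1-\kappa)^2}\right)-\frac{\kappa}{2(1-\kappa)}.$$

Minimizing each term over $c_i\ge0$ gives the bound.

(iii) For $i>k$ we have $\|P_ix\|\le\|Q_kx\|<\tau R(x)$, so $h_i<0$ near $x$. This proves the first assertion. Since $\dim E_k\ge2$, there is a unit vector $v\in E_k$ orthogonal to $x$. Then $P_iv=0$ for $i\le k$, and $R(x\pm tv)\ge R(x)$. Consequently

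$$\Phi^{[k]}(x\pm tv)\le\Phi^{[k]}(x)-\tfrac12t^2.$$

Adding these two inequalities, dividing by $t^2$ and letting $t\to0$ yields $\langle v,\nabla^2\Phi(x)v\rangle\le-1$. □

**Theorem 3.3.** *For every $\beta\in(0,1)$, there is a dimension $n$ with the following property. For every randomized method, there is a function on $\mathbb R^n$ satisfying A.1 and A.2 for which (3.2) holds with probability at least $1-\beta$.*

**Proof.** Let $M=L/(1+18K\tau)$ and $a>\epsilon_H$, and define

$$f(x)=\frac{a^3}{M^2}\,\Phi\!\left(\frac{Mx}{a}\right).$$

Then $H(x)=a\nabla^2\Phi(Mx/a)$, so A.1 holds by Lemma 3.2(i). As $\tau\to0$ and $a\to\epsilon_H$, the quantity $a^3G_\tau/M^2$ tends to $\delta_fK/T_H<\delta_f$. We may thus fix $\tau$ and $a$, independently of the subspaces, so that A.2 holds. After rescaling, it suffices to show that a method applied to $\Phi$ has, with probability at least $1-\beta$, iterates satisfying $\lambda_{\min}(\nabla^2\Phi(x_k))\le-1$ for all $k<K$.

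Choose an integer $\nu\ge K/(\beta\tau^2)$ and let $n=2\nu^{K-1}$. For $k=1,\dots,K-1$, draw $E_k$ uniformly among the subspaces of $E_{k-1}$ of dimension $2\nu^{K-1-k}$, independently of the seed.

Define auxiliary points as follows. Let $\tilde x_0=0$, and let $\tilde x_k$ be the point chosen by the method when it is given the data of $\Phi^{[j]}$ at $\tilde x_j$ for each $j<k$. Then $\tilde x_k$ depends only on the seed and on $E_1,\dots,E_{k-1}$. Conditionally on these, and for $1\le k<K$, the mean of $\|Q_k\tilde x_k\|^2$ is $\|Q_{k-1}\tilde x_k\|^2/\nu\le R(\tilde x_k)^2/\nu$. Markov's inequality gives

$$\Pr\big[\|Q_k\tilde x_k\|\ge\tau R(\tilde x_k)\big]\le\frac1{\nu\tau^2}\le\frac\beta K.$$

The event in brackets cannot occur for $k=0$. With probability at least $1-\beta$, Lemma 3.2(iii) therefore applies to $\tilde x_k$ for every $k<K$. In that case induction shows that the true iterates are $x_k=\tilde x_k$ for $k<K$, and each has $\lambda_{\min}(\nabla^2\Phi(x_k))\le-1$. By averaging, the same probability bound holds for at least one fixed choice of the subspaces. □

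The dimension in Theorem 3.3 is very large, but the argument covers further methods. Because $\Phi$ and $\Phi^{[k]}$ agree on a neighbourhood of $x_k$, it is unchanged if the method also receives all higher derivatives which exist there. It also applies to methods which evaluate a fixed number of points in parallel at each iteration, on multiplying $\nu$ by that number.

We may now combine our bounds. Let $N_*$ be the smallest $N$ such that, in every dimension, some deterministic method finds a point satisfying (1.2) among $x_0,\dots,x_N$ for every $f$ satisfying A.1 and A.2.

**Theorem 3.4.** *If $\epsilon_H\le\sqrt{L\epsilon_g}$, then*

$$\left\lceil\frac{3\delta_fL^2}{2\epsilon_H^3}\right\rceil-1\le N_*\le\left\lceil\frac{3\delta_fL^2}{2\epsilon_H^3}\right\rceil. \tag{3.4}$$

*The left inequality is an equality if $T>1$ and $7\epsilon_H^2\le L\epsilon_g$. Both statements remain true for randomized methods which need only succeed with a fixed positive probability.*

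**Proof.** Under (1.4) we have $T=T_H$. The upper bounds are those of Theorem 2.4. The lower bounds follow from Theorem 3.1, and from Theorem 3.3 with $\beta$ smaller than the required probability of success. □

In particular, for fixed $L$, $\delta_f$ and $M_0\le L$, the ratio of the adaptive bound (2.12) to $N_*$ tends to one as $\epsilon_H\to0$ within the range (1.4). Our examples depend on the tolerances, so they do not conflict with the little-$o$ bounds proved for each fixed function in [13].

## 4. Second-order complexity for a trust-region method

The comparison in [5] favoured cubic regularization over the standard trust-region method. We now ask whether the cubic model is needed to attain (3.4). We use a fixed radius, a known device for obtaining the optimal order (see [16]), together with a final step based on Lemma 2.2. In this section, let

$$\epsilon=\min\Big[\epsilon_H,\sqrt{2L\epsilon_g/3}\Big],\qquad\Delta=\frac{2\epsilon}{L}. \tag{4.1}$$

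Let $s_k$ be a global minimizer of $\langle g(x_k),s\rangle+\frac12\langle s,H(x_k)s\rangle$ subject to $\|s\|\le\Delta$. By Corollary 7.2.2 in [7], there is a multiplier $\lambda_k$ such that $(s_k,\lambda_k)$ is admissible at $x_k$ and $\lambda_k(\|s_k\|-\Delta)=0$. If $q_k$ is the corresponding value of $q$, the decrease in the quadratic model is therefore

$$\pi_k=\tfrac12(q_k+\lambda_k\Delta^2). \tag{4.2}$$

> **Algorithm 4.1: Trust-region method with a final step**
>
> **Step 0:** The point $x_0$ and the constants $L,\epsilon_g,\epsilon_H$ are given. Define $\epsilon$ and $\Delta$ by (4.1), and set $k=0$.
>
> **Step 1:** Compute $s_k$, $\lambda_k$ and $\pi_k$.
>
> **Step 2:** If $\pi_k>\frac12\epsilon\Delta^2$, set $x_{k+1}=x_k+s_k$, increase $k$ by one and go to Step 1.
>
> **Step 3:** If $\lambda_k=\epsilon$, return $x_k$. Otherwise let $\mu=\epsilon^2/(\epsilon-\lambda_k)$ and return
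> $$x_{k+1}=x_k-\big(H(x_k)+(\lambda_k+\mu)I\big)^{-1}g(x_k).$$

**Theorem 4.1.** *Suppose that A.1 and A.2 hold. Then Algorithm 4.1 returns a point satisfying (1.2) after at most*

$$\left\lceil\frac32\,\delta_f\max\left[\Big(\frac32\Big)^{3/2}\frac{L^{1/2}}{\epsilon_g^{3/2}},\ \frac{L^2}{\epsilon_H^3}\right]\right\rceil \tag{4.3}$$

*iterations.*

**Proof.** By (2.2), each step taken in Step 2 lowers $f$ by more than

$$\tfrac12\epsilon\Delta^2-\tfrac16L\Delta^3=\frac{2\epsilon^3}{3L^2}.$$

The count (4.3) follows as in Theorem 2.4.

In Step 3, relation (4.2) gives $0\le q_k\le(\epsilon-\lambda_k)\Delta^2$, so that $\lambda_k\le\epsilon$. If $\lambda_k=\epsilon$, then $g(x_k)=0$ and $H(x_k)\succeq-\epsilon_HI$. Otherwise let $b=(\epsilon-\lambda_k)/L$, so that $4\mu b^2=(\epsilon-\lambda_k)\Delta^2\ge q_k$. Lemma 2.2 then yields $\lambda_{\min}(H(x_{k+1}))\ge-\epsilon\ge-\epsilon_H$ and

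$$L\|g(x_{k+1})\|\le\lambda_k(\epsilon-\lambda_k)+\epsilon^2+\tfrac12(\epsilon-\lambda_k)^2=\tfrac12(3\epsilon^2-\lambda_k^2)\le L\epsilon_g.\qquad\square$$

The bounds may be compared in terms of the ratio $\epsilon_H^2/(L\epsilon_g)$.

- If the ratio is at most $2/3$, then (2.9) and (4.3) coincide. Both algorithms are optimal among all methods to within one iteration.
- If it lies in $(2/3,1]$, Algorithm 2.1 remains optimal to within one iteration. Before rounding, our trust-region bound is larger by a factor of at most $(3/2)^{3/2}$.
- If it exceeds $1$, both bounds have the optimal order by [3], but we have no matching constant. Theorem 2.5 shows that the constant in (1.3) is not optimal once the ratio reaches $18/7$. Some restriction such as (1.4) is therefore necessary for $T$ to be the exact complexity.

## 5. Summary and perspectives

For $\epsilon_H\le\sqrt{L\epsilon_g}$, we have shown that the dimension-free worst-case cost of finding an approximate second-order critical point is $\frac32\delta_fL^2\epsilon_H^{-3}$, to within one evaluation. Cubic regularization attains this cost once it is ended by a suitable shifted Newton step, and so does a trust-region method when $\epsilon_H^2\le\frac23L\epsilon_g$. The lower bound holds for randomized methods as well. Not knowing the Lipschitz constant costs only an additive logarithmic term.

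The main remaining question is the optimal constant when $\epsilon_H>\sqrt{L\epsilon_g}$, and in particular for first-order optimality alone, where Theorem 2.5 gives the upper bound $3\sqrt{14}/8$. We also do not know whether Theorem 3.3 holds in a dimension polynomial in $K$, or whether the term $\log_2\overline T$ in (2.12) can be removed.
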